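# The Memory Cost of Posterior Sampling in a Few Data Passes

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient samplers aim to draw from a posterior after a few passes over the data while storing a few parameter vectors. We determine when this is possible for Bayesian linear regression with $n$ observations in dimension $d$. For every fixed $k$, one posterior sample after $k$ sequential passes costs
$$\widetilde\Theta\big(d+d^2(d/n)^k\big)$$
bits of memory. Up to logarithmic factors, linear memory therefore suffices if and only if $n\gtrsim d^{1+1/k}$. The lower bound applies to arbitrary algorithms, in total variation and in 2-Wasserstein distance, and for one pass it extends to logistic regression. The upper bound is attained by a new high-accuracy sampler that turns the error of a linear sketch into Gaussian noise. Below the threshold, computing the posterior mean to within one posterior standard deviation needs $\Omega(d^2)$ bits. Sampling thus costs polynomially more memory than efficient point estimation, and polynomially less than optimization.

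## 1 INTRODUCTION

Many Bayesian computations call for a sample from a density $\pi\propto e^{-f}$ on $\mathbb R^d$, where
$$f(x)=\frac1n\sum_{i=1}^n f_i(x) \tag{1.1}$$
and $f_i$ depends on the $i$-th observation. Stochastic gradient Langevin dynamics (SGLD) (Welling & Teh, 2011) avoids reading all the data at each step. Its variance-reduced versions SVRG-LD and SAGA-LD (Dubey et al., 2016; Chatterji et al., 2018) are more accurate, but the first needs repeated full gradients and the second stores a table of gradients. Zou, Xu & Gu (2018) introduced SVRG-LD$^+$, which computes its anchor gradient on a subsample. It makes progress during the first pass and stores only $O(d)$ numbers.

Passes and memory have to be counted together, since an algorithm with unlimited memory can copy the data in one pass. For point estimation the two demands are compatible. Averaged stochastic gradient descent and streaming SVRG asymptotically match the risk of the empirical risk minimizer with one pass and linear memory (Polyak & Juditsky, 1992; Frostig et al., 2015). The design of SVRG-LD$^+$ raises the Bayesian version of this question: *can a few passes and linear memory produce a posterior sample, and if not, how much memory is needed?*

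We answer it for the linear model $y_i=\langle a_i,\theta\rangle+\xi_i$, with standard Gaussian noise and a flat prior. In the coordinates $x=\sqrt n\,\theta$, the components are $f_i(x)=\frac12(\langle a_i,x\rangle-\sqrt n\,y_i)^2$, and
$$\pi=N(x^*,A^{-1}),\qquad A=\frac1n\sum_i a_ia_i^\top,\qquad b=\frac1{\sqrt n}\sum_i y_ia_i,\qquad x^*=A^{-1}b. \tag{1.2}$$
For well-conditioned covariates, the posterior standard deviation is of order one in every direction. Storing $(A,b)$ takes $\widetilde O(d^2)$ bits and one pass. We show that polynomially less memory suffices, and we find the optimal amount.

### 1.1 OUR CONTRIBUTIONS

- We prove that every $k$-pass sampler needs $\Omega(d+d^2(d/n)^k)$ bits. No restriction is placed on what it computes, and it may have free access to half of the data. For one pass the bound is $\Omega(d+d^3/n)$, and the term $d^3/n$ also arises for logistic regression. The proof is a round-elimination argument based on optimal transport.
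- We give a sampler that attains this bound up to logarithmic factors, with polylogarithmic dependence on the accuracy. It uses exactly $k$ passes for isotropic covariates. For an unknown well-conditioned covariance it makes $o(n)$ further reads of a subsample.
- We also determine the memory needed for several samples and for the posterior mean. For the mean there is no gradual trade-off: the error reached with $\widetilde O(d)$ bits cannot be improved by more than logarithmic factors with $o(d^2)$ bits.

Table 1 compares these tasks.

**Table 1:** Memory in bits for $k$ passes over model (1.2), in the range $d\ll n\ll d^{1+1/k}$.

| TASK | MEMORY | SOURCE |
|---|---|---|
| Statistically efficient point estimate | $\widetilde O(d)$ | Frostig et al. (2015) |
| Any posterior computation | $\widetilde O(d^2)$ | sufficient statistics |
| One posterior sample | $\widetilde\Theta\big(d^2(d/n)^k\big)$ | this paper |
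| $m$ independent posterior samples | $\widetilde\Theta\big(d^2\min\{1,m(d/n)^k\}\big)$ | this paper |
| Posterior mean to within distance 1 | $\widetilde\Theta(d^2)$ | this paper |

### 1.2 ADDITIONAL RELATED WORK

Lee et al. (2021) and Chen et al. (2026) give high-accuracy samplers for finite sums. Johndrow et al. (2020) prove limitations of subsampling Markov chains with prescribed control variates. Chewi et al. (2023) prove query lower bounds for Gaussian targets. The closest result to ours in form is that of Dogariu (2026), who trades rounds against gradient queries in parallel Gaussian sampling. Query lower bounds do not constrain a streaming algorithm, which sees the observations and may store any function of them.

Dagan et al. (2019) prove quadratic space lower bounds for one-pass linear prediction. Sharan et al. (2019) and OpenAI (2026) prove memory–sample trade-offs for one-pass regression with little or no noise. Lyu et al. (2023) treat a constant number of passes for discrete problems such as parity learning. We know of no earlier superlinear memory lower bound for posterior sampling in a regime where efficient estimation takes linear memory.

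Several of our ingredients are classical. The reversed chain in the lower bound follows pointer chasing (Nisan & Wigderson, 1993). Preconditioning by a subsample is used by Shamir et al. (2014), and polynomial approximations of matrix square roots are surveyed by Vono et al. (2022). Counting computational error as part of the injected noise goes back at least to Ahn et al. (2012). Kipnis & Reeves (2021) show that random compression is close to a Gaussian channel in Wasserstein distance. Our Lemma 4.3 obtains a Gaussian channel from a linear sketch, with exponentially small total variation error.

### 1.3 NOTATION

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. Total variation and 2-Wasserstein distance are $\mathrm{TV}$ and $\mathcal W_2$. The ordered dataset is $\mathcal D$, and $P(X\mid\mathcal D)$ is the conditional law of $X$. The number of passes $k\ge1$ is fixed. Positive constants $c,C$ may depend on $k$ and change from line to line. The notation $\widetilde O,\widetilde\Theta$ hides polylogarithmic factors in the problem parameters.

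## 2 ALGORITHM

The sampler applies to quadratic components $f_i(x)=\frac12x^\top A_ix-\langle b_i,x\rangle$. Let $A,b$ be the averages of $A_i,b_i$ over all indices, and let $A_B,b_B$ be the averages over the first $B$ indices.

**Subsampled anchor.** Define
$$\widetilde x=A_B^{-1}b_B,\qquad W=A_B^{-1/2},\qquad Q=I-WAW,\qquad g=-W\nabla f(\widetilde x).$$
In the coordinates $x=\widetilde x+Wu$, the target is $N\big((I-Q)^{-1}g,(I-Q)^{-1}\big)$. We never store $W$, and apply it by sweeps over the subsample. One full pass multiplies any stored collection of vectors by $Q$. Hence $k$ passes give $g,Qg,\dots,Q^{k-1}g$, the first $k$ terms of the series for the mean.

**Sketched products.** The remaining terms are needed only up to Gaussian noise. Let $U\in\mathbb R^{d\times r}$ have independent $N(0,1)$ entries, with $r\ge6$. Suppose we know $U$ and $\zeta=U^\top\Delta$ for an unknown vector $\Delta$. For a unit vector $\alpha\in\mathbb R^r$, put
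$$\phi_\zeta(\alpha)=e^{\langle\zeta,\alpha\rangle}\,\mathbb E_\beta\cos\langle\zeta,\beta\rangle, \tag{2.1}$$
where $\beta$ is a uniform unit vector orthogonal to $\alpha$.

If $|\zeta|\le r/8$, let $P_\zeta$ have density $\phi_\zeta$ relative to the uniform law on the sphere. Otherwise let $P_\zeta$ be uniform. Lemma 4.3 shows that $P_\zeta$ is a probability law, and that for $\alpha\sim P_\zeta$ the vector $U\alpha$ is almost exactly $N(\Delta,I)$. This needs only about $|\Delta|^2$ columns, however large $d$ is.

**Noise correction.** The algorithm uses $L$ sketched products, with noise levels $s_l=2^{lk}/(2\sqrt L)$ for $0\le l<L$. The rest of the posterior covariance is supplied by the power series
$$\psi(t)=\sum_{j\ge0}\psi_jt^j=\Big(\frac1{1-t}-\sum_{l<L}s_l^2t^{2lk}\Big)^{1/2}. \tag{2.2}$$

**Algorithm 1** Sketched few-pass sampler

> **input:** passes $k$, subsample size $B$, levels $L$, sketch width $r$
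>
> **initialization:** compute $\widetilde x$; draw independent standard Gaussian $z\in\mathbb R^d$ and $U_0,\dots,U_{L-1}\in\mathbb R^{d\times r}$; set $u_L=0$
>
> **for** $j=1,\dots,k$
>
> &emsp;in one pass, compute $Q^{j-1}g$, $Q^jz$ and $Q^jU_l$ for all $l$
>
> **end for**
>
> **for** $l=L-1,\dots,0$
>
> &emsp;set $\zeta=(Q^kU_l)^\top u_{l+1}/s_l$ and draw $\alpha\sim P_\zeta$
>
> &emsp;$u_l=\sum_{j<k}Q^j(g+\psi_{lk+j}z)+s_lU_l\alpha$
>
> **end for**
>
> **output:** $\widetilde x+Wu_0$

The second loop reads no data. Rounding is treated in Section 4.2.

## 3 MAIN THEORY

We begin with the computational model and the statistical model.

**Definition 3.1.** A *$k$-pass algorithm with $S$ bits* reads the observations $k$ times in their given order. Between reads it keeps a state in $\{0,1\}^S$. Each new state is an arbitrary measurable function of the old state, the time, the current observation and a random seed. The output is a function of the final state and the seed. The seed is independent of the data, has unlimited length, and is not charged to memory.

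**Assumption 3.2 (Gaussian regression).** The covariates $a_i\sim N(0,\Sigma)$ and errors $\xi_i\sim N(0,1)$ are independent, and $y_i=\langle a_i,\theta^*\rangle+\xi_i$.

The next theorem treats sampling ($\tau=1$) and optimization ($\tau=0$) together.

**Theorem 3.3.** There are constants $c,C>0$, depending only on $k$, for which the following holds. Let $d\ge C$, $n\ge Cd$ and $\tau\in[0,1]$. Let Assumption 3.2 hold with $\Sigma=I$ and any fixed $\theta^*$. Suppose the output $X$ of a $k$-pass algorithm with $S$ bits can be coupled with a vector $Y$ such that
$$P(Y\mid\mathcal D)=N(x^*,\tau^2A^{-1}),\qquad \mathbb P\big(|X-Y|^2\le c\,d(d/n)^k\big)\ge\tfrac12. \tag{3.1}$$
Then $S\ge cd$ and
$$S\ge c\,d^2\min\big\{1,\tau^{-2}(d/n)^k\big\}-Cd\log n. \tag{3.2}$$
If $\tau=1$, then $S\ge c\big(d+d^2(d/n)^k\big)$. These bounds remain valid if the first $\lfloor n/2\rfloor$ observations are available for free at all times.

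**Corollary 3.4.** For the data and algorithms of Theorem 3.3, the following hold.

1. If $\mathbb E\,\mathrm{TV}(P(X\mid\mathcal D),\pi)\le\frac12$, or if $\mathbb E\,\mathcal W_2(P(X\mid\mathcal D),\pi)\le c\sqrt d\,(d/n)^{k/2}$, then $S\ge c(d+d^2(d/n)^k)$.
2. If the algorithm outputs $m$ vectors whose conditional law has expected TV distance at most $\frac12$ from $\pi^{\otimes m}$, then $S\ge c\,d^2\min\{1,m(d/n)^k\}-Cd\log n$.
3. If $|X-x^*|^2\le c\,d(d/n)^k$ with probability at least $\frac12$, then $S\ge cd^2-Cd\log n$.

Part 1 follows from an optimal coupling and, for $\mathcal W_2$, Markov's inequality. For part 2, average the outputs and take $\tau^2=1/m$. Part 3 is the case $\tau=0$.

The obstruction is not confined to conjugate models.

**Theorem 3.5.** Consider logistic regression with a flat prior, covariates $a_i\sim N(0,I)$ and true parameter $0$. Let $d\ge C$ and $n\ge Cd$. A one-pass algorithm whose output has expected conditional TV distance at most $\frac12$ from the posterior needs $S\ge c\,d^3/n-Cd$ bits. On the exponentially rare event that the posterior is improper, the error may be counted as zero.

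The upper bound needs only a deterministic condition on the subsample.

**Assumption 3.6 (Representative subsample).** The components are quadratic. For known $\mu,M,D>0$ and $\rho\le\frac14$,
$$\mu I\preceq A_B\preceq MI,\qquad \|Q\|\le\rho,\qquad |g|\le D.$$
The entries of all $A_i,b_i$ and the numbers $M,1/\mu,D$ are bounded in absolute value by a known $\Gamma\ge2$.

**Theorem 3.7.** Let Assumption 3.6 hold and let $\epsilon\in(0,\frac12]$. Set
$$L=\Big\lceil C\log\frac{d+D+2}{\epsilon}\Big\rceil,\qquad R=24\sqrt L\,(2\rho)^k\big(D+\sqrt d+\sqrt{2L}\big),\qquad r=\lceil1024R^2\rceil+6L.$$
Then Algorithm 1 can be implemented with $k$ passes, $O\big((M/\mu)\log(\Gamma nd/\epsilon)\big)$ sweeps over the subsample, and
$$\widetilde O\big(d+d\rho^{2k}(d+D^2)\big)$$
bits, so that its output is within $\epsilon$ of $\pi$ in total variation.

**Corollary 3.8.** Let Assumption 3.2 hold. In each of the following cases there is an algorithm with $\widetilde O(d+d^2(d/n)^k)$ bits that satisfies $\mathrm{TV}(P(X\mid\mathcal D),\pi)\le\epsilon$ with probability at least $0.99$ over $\mathcal D$.

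1. The matrix $\Sigma$ is unknown, with spectrum in a fixed compact subinterval of $(0,\infty)$. Also $|\theta^*|\le n$ and $n\ge Cd\log^2(n/\epsilon)$. The algorithm makes $k$ passes and $O(n/\log n)$ further reads, all in the first half of the data. Constants may depend on the interval.
2. We have $\Sigma=I$, $|\theta^*|\le1$ and $n\ge Cd$. The algorithm makes $k$ passes and no other reads.

**Remark 3.9.** Both algorithms fall within the model of Theorem 3.3, so their memory is optimal up to logarithmic factors. For $m$ samples, one runs $m$ copies with accuracy $\epsilon/m$ or stores $(A,b)$, whichever is smaller. This gives the last two rows of Table 1. For example, with one pass and $n=d^{3/2}$, estimation, sampling and the posterior mean cost about $d$, $d^{3/2}$ and $d^2$ bits.

**Remark 3.10.** In case 1, the vector $\widetilde x+W\sum_{j<k}Q^jg$ is computed with $\widetilde O(d)$ bits and has squared distance $\widetilde O(d(d/n)^k)$ from $x^*$. When $\log n=o(d)$, Corollary 3.4 shows that this is essentially the best error that $k$-pass least squares can reach with $o(d^2)$ bits.

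**Remark 3.11.** The lower bounds concern sequential access, with accuracy measured conditionally on the ordered data. They apply to SGLD, SVRG-LD and SVRG-LD$^+$ when these read the data cyclically. They make no claim about random access with fresh private indices.

## 4 PROOF OF THE MAIN THEORY

We use three standard facts about the standard Gaussian measure $\gamma$.

- **Singular values.** For $N\ge d$, all singular values of a standard Gaussian $N\times d$ matrix lie within $\sqrt d+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$ (Davidson & Szarek, 2001).
- **Poincaré inequality.** $\mathrm{Var}_\gamma(h)\le\mathbb E_\gamma|\nabla h|^2$.
- **Transport inequality.** $\mathcal W_2^2(\nu,\gamma)\le2\,\mathrm{KL}(\nu\|\gamma)$ (Talagrand, 1996).

### 4.1 THE LOWER BOUNDS

An algorithm can add $\langle a_i,\theta^*\rangle$ to each response and subtract $\sqrt n\,\theta^*$ from its output. We may therefore assume $\theta^*=0$. The responses are then independent of the covariates. Lemmas 4.1 and 4.2 allow them to be either standard Gaussians or uniform signs.

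In this subsection, $\rho=\sqrt{d/n}$, $Q=I-A$ and $x^*=A^{-1}b$. By taking the constant in $n\ge Cd$ large, we make $\rho$ as small as we need.

Let $N=\lfloor n/(2k+2)\rfloor$, so that $N\ge4d$. Split the last $(k+1)N$ indices into consecutive blocks of size $N$, labelled in stream order as
$$I_k,\ I_{k-1},\ \dots,\ I_0.$$
Let $\mathcal D_j$ be the data in block $I_j$, and let $Z_j\in\mathbb R^{N\times d}$ be its covariate matrix. Define
$$H_j=\frac{NI-Z_j^\top Z_j}{\sqrt{Nd}},\qquad v_0=\frac1{\sqrt N}\sum_{i\in I_0}y_ia_i,\qquad v_j=H_jv_{j-1}\quad(1\le j\le k).$$
Each $H_j$ has mean zero, and Gaussian fourth moments give
$$\mathbb E\big[(H_j)_{st}(H_j)_{s't'}\big]=\frac{\delta_{ss'}\delta_{tt'}+\delta_{st'}\delta_{ts'}}d,\qquad \mathbb E[H_jvv^\top H_j]=\frac{|v|^2I+vv^\top}d\preceq\frac{2|v|^2}dI \tag{4.1}$$
for fixed $v$.

The chain $v_0,\dots,v_k$ runs against the order of the stream, so following it directly takes $k+1$ passes. We show that a $k$-pass algorithm with little memory is nearly orthogonal to $v_k$, whereas a posterior sample is not.

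**Lemma 4.1.** Let $X$ be the output of a $k$-pass algorithm with $S$ bits and free access to all observations outside the blocks. With probability at least $0.95$,
$$|\langle X,v_k\rangle|\le C\sqrt{1+S/d}\;|X|.$$

*Proof.* Condition on the seed and on the observations outside the blocks. The algorithm is now deterministic.

*Step 1: transcripts.* Record the state after each block in each pass. For $0\le j<k$, let $\Pi_j$ be the record just before $I_j$ is read in pass $j+1$. Let $\Pi_k$ be the complete record, which has $k(k+1)S$ bits and determines $X$.

For a given value of $\Pi_j$, each recorded transition constrains the data of one block. The event that this value occurs is therefore a product set. This has three consequences.

- Given $\Pi_j$, the blocks are independent.
- Given $\Pi_0$, the block $\mathcal D_0$ has its original law, since it has not been read.
- For $j\ge1$, the law $\nu_j$ of $Z_j$ given $\Pi_j$ equals its law given $\Pi_{j-1}$, since $I_j$ is not read between these two times.

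The mutual information between $Z_j$ and $\Pi_j$ is at most the entropy of $\Pi_j$. Hence $\mathbb E\,\mathrm{KL}(\nu_j\|\gamma)\le k(k+1)S$.

*Step 2: Gaussian copies.* For $j\ge1$ and each value of $\Pi_{j-1}$, fix a $\mathcal W_2$-optimal coupling of $\nu_j$ with $\gamma$. Draw $Z_j'$ from this coupling conditionally on $Z_j$, using fresh randomness. The transport inequality gives
$$\mathbb E\|Z_j-Z_j'\|_F^2\le CS. \tag{4.2}$$
Define $H_j'$ from $Z_j'$, and put $Z_0'=Z_0$, $v_0'=v_0$ and $v_j'=H_j'v_{j-1}'$.

The couplings with index at most $j+1$ are determined by $\Pi_j$. Together with Step 1, this yields:

> $(\ast)$ Given $\Pi_j$, the pairs $(\mathcal D_l,Z_l')$ with $l\le\min\{j+1,k\}$ are independent, and $Z_j'$ is standard Gaussian.

Let $\mathcal E$ be the event that $|v_0|\le3\sqrt d$ and that, for all $j\ge1$,
$$\|Z_j\|,\|Z_j'\|\le2\sqrt N,\qquad \|H_j\|,\|H_j'\|\le6.$$
Each $Z_j$ and $Z_j'$ is marginally standard Gaussian, so $\mathbb P(\mathcal E)\ge0.99$ for large $d$. On $\mathcal E$ we have $|v_j'|^2\le Cd$ for all $j$. The bounds on $\|Z_j\|,\|Z_j'\|$ alone imply
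$$\|H_j-H_j'\|_F\le4\|Z_j-Z_j'\|_F/\sqrt d. \tag{4.3}$$

*Step 3: comparing the chains.* For $j\ge2$, apply $(\ast)$ at index $j-1$, followed by (4.1):
$$\mathbb E\Big[|(H_j-H_j')v_{j-1}'|^2\,\Big|\,\Pi_{j-1},Z_j,Z_j',v_{j-2}'\Big]\le\frac{2|v_{j-2}'|^2}{d}\,\|H_j-H_j'\|_F^2.$$
For $j=1$, the vector $v_0$ is independent of $(\Pi_0,Z_1,Z_1')$ and $\mathbb Ev_0v_0^\top=I$. The same bound then holds with prefactor 1.

The conditions $|v_{j-2}'|^2\le Cd$ and $\|Z_j\|,\|Z_j'\|\le2\sqrt N$ hold on $\mathcal E$ and involve only the conditioning variables. Multiplying by their indicator and using (4.2) and (4.3), we obtain
$$\mathbb E\big[\mathbb 1_{\mathcal E}\,|(H_j-H_j')v_{j-1}'|^2\big]\le CS/d.$$
The telescoping identity
$$v_k-v_k'=\sum_{j=1}^kH_k\cdots H_{j+1}(H_j-H_j')v_{j-1}'$$
now gives $\mathbb E[\mathbb 1_{\mathcal E}|v_k-v_k'|^2]\le CS/d$.

Finally, let $\widehat X=X/|X|$, with $\widehat X=0$ if $X=0$. This vector is determined by $\Pi_k$. By $(\ast)$ at index $k$ and (4.1),
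$$\mathbb E\big[\langle\widehat X,v_k'\rangle^2\mid\Pi_k,v_{k-1}'\big]\le2|v_{k-1}'|^2/d.$$
Thus $\mathbb E[\mathbb 1_{\mathcal E}\langle\widehat X,v_k\rangle^2]\le C(1+S/d)$, and Markov's inequality finishes the proof. ∎

**Lemma 4.2.** Let $p=\sum_{j<k}Q^jb$. With probability at least $0.95$, we have $\|Q\|\le C\rho\le\frac14$, $|b|\le3\sqrt d$, $|v_0|+|v_k|\le C\sqrt d$, and
$$\langle x^*-p,v_k\rangle\ge c\rho^kd,\qquad |\langle p,v_k\rangle|\le C\sqrt d,\qquad \langle x^*,v_0\rangle\ge cd.$$

*Proof.* The norm bounds follow from the singular value bound and Gaussian concentration.

*Means.* With $e_i=I-a_ia_i^\top$, expand
$$Q^jb=n^{-j-1/2}\sum_{i_0,\dots,i_j}e_{i_j}\cdots e_{i_1}y_{i_0}a_{i_0}.$$
Averaging $v_k$ over any one block gives zero. A term whose indices miss a block is therefore uncorrelated with $v_k$. In particular, $\mathbb E\langle Q^jb,v_k\rangle=0$ for $j<k$.

For $j=k$, a contributing term has exactly one index in each block. It must also have $i_0\in I_0$. Otherwise the term is even, and $v_k$ is odd, under a sign change of the covariates in $I_0$. Summing over permutations $\sigma$ of $\{1,\dots,k\}$, we get
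$$\mathbb E\langle Q^kb,v_k\rangle=\Big(\frac Nn\Big)^{(k+1)/2}\rho^k\sum_\sigma\mathbb E\big\langle H_{\sigma(k)}\cdots H_{\sigma(1)}v_0,\;H_k\cdots H_1v_0\big\rangle.$$
In coordinates, each summand is a sum of products of the covariances in (4.1) and entries of $\mathbb Ev_0v_0^\top=I$. Hence it is nonnegative. The identity permutation contributes $d(1+1/d)^k$, so
$$\mathbb E\langle Q^kb,v_k\rangle\ge c\rho^kd.$$
Also $\mathbb E\langle b,v_0\rangle=d\sqrt{N/n}$.

*Variances.* If the responses are signs, replace $a_i$ by $y_ia_i$, which makes all responses equal to 1. In either case the inner products are polynomials in independent standard Gaussians.

Let $Z$ be the full covariate matrix and $y$ the response vector. The derivatives in any unit direction satisfy
$$\|\dot Q\|\le\frac{2\|Z\|}n,\qquad \|\dot H_l\|\le\frac{2\|Z\|}{\sqrt{Nd}},\qquad |\dot b|,\,|\dot v_0|\le\frac{\|Z\|+|y|}{\sqrt N}.$$
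In every fixed moment, the factors $Q/\rho$, $H_l$, $b/\sqrt d$ and $v_0/\sqrt d$ thus have norm $O(1)$ and derivative bound $O(d^{-1/2})$. The product rule, Hölder's inequality and the Poincaré inequality give
$$\mathrm{Var}\langle Q^jb,v_k\rangle\le C\rho^{2j}d\quad(0\le j\le k),\qquad \mathrm{Var}\langle b,v_0\rangle\le Cd.$$

*Conclusion.* Apply Chebyshev's inequality to these inner products, and write
$$x^*-p=Q^kb+A^{-1}Q^{k+1}b,\qquad x^*=b+A^{-1}Qb.$$
The two remainders change the relevant inner products by at most $C\rho^{k+1}d$ and $C\rho d$. They are negligible for small $\rho$. ∎

**Proof of Theorem 3.3.** Write $Y=x^*+\tau A^{-1/2}w$, where $w$ is standard Gaussian and independent of $\mathcal D$. On the event of Lemma 4.2, with conditional probability at least $0.99$,
$$|A^{-1/2}w|+|\langle A^{-1/2}w,v_k\rangle|+|\langle A^{-1/2}w,v_0\rangle|\le C\sqrt d. \tag{4.4}$$
In each argument below, the exceptional events have total probability less than $\frac12$. All the stated inequalities therefore hold together with the event in (3.1) for some outcome.

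*The bound $S\ge cd$.* We have $\langle X,v_0\rangle\ge cd$ and $|X|\le C\sqrt d$. Given the seed and the observations outside the blocks, $X$ takes at most $2^S$ values. Given the responses in $I_0$, the vector $v_0$ is an isotropic Gaussian, whose coordinate variance is at most 2 with high probability. A union bound gives $\langle X,v_0\rangle\le C\sqrt{S+1}\,|X|$ with probability at least $0.99$. Hence $S\ge cd$.

*The case $\tau=1$.* Lemma 4.2, (4.4) and (3.1) give
$$\langle X,v_k\rangle\ge c\rho^kd-C\sqrt d,\qquad |X|\le C\sqrt d,$$
provided the constant in (3.1) is small enough. Lemma 4.1 then yields $\rho^{2k}d\le C(1+S/d)$. Since $S\ge cd$, this proves $S\ge c(d+d^2\rho^{2k})$.

*General $\tau$.* Alongside the given algorithm, compute $b,Qb,\dots,Q^{k-1}b$, one vector per pass. With probability at least $0.99$, all data entries have absolute value at most $n$. On that event, $Cd\log n$ extra bits give a vector $\widetilde p$ with $|\widetilde p-p|\le n^{-k}$. Thus $X'=X-\widetilde p$ is the output of a $k$-pass algorithm with $S'=S+Cd\log n$ bits.

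Since $|x^*-p|=|A^{-1}Q^kb|\le C\rho^k\sqrt d$, we have
$$\langle X',v_k\rangle\ge c\rho^kd-C\tau\sqrt d,\qquad |X'|\le C(\rho^k+\tau)\sqrt d.$$
Lemma 4.1, applied to $X'$, gives
$$\frac{\rho^k\sqrt d}{\rho^k+\tau}\le C\sqrt{1+S'/d}.$$
Squaring proves (3.2). ∎

**Proof of Theorem 3.5.** The labels are uniform signs. Put $x=\sqrt n\,\theta/2$ and $t_i=\langle a_i,x\rangle/\sqrt n$. Up to a constant, the negative log-posterior is
$$f(x)=\sum_i\log\cosh t_i-\langle b,x\rangle.$$
Its gradient is $\nabla f(x)=Ax-b-h(x)$, where
$$h(x)=\frac1n\sum_i\omega_ia_ia_i^\top x,\qquad \omega_i=1-\frac{\tanh t_i}{t_i}\in\big[0,\min\{1,t_i^2\}\big].$$

Work on the event of Lemma 4.2 with $k=1$. For $|x|\le30\sqrt d$, we have $\sum_it_i^2\le s:=1800d$. A vector in $[0,1]^n$ with sum at most $s$ is a convex combination of indicators of sets of size at most $s$. By the singular value bound and a union bound over these sets, with probability at least $1-e^{-d}$, all such vectors $\omega$ satisfy
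$$\Big\|\frac1n\sum_i\omega_ia_ia_i^\top\Big\|\le\frac{Cs\log(en/s)}n\le C\rho^2\log(1/\rho).$$
On the ball $|x|\le30\sqrt d$, it follows that $|h(x)|\le C\rho^2\log(1/\rho)\sqrt d$. Since $\log\cosh t\ge\frac{t^2}2(1-\min\{1,t^2\})$, it also follows that $f(x)\ge|x|^2/4-3\sqrt d\,|x|$ there.

Thus $f\ge135d$ on the boundary of the ball, while $f(0)=0$. By convexity, the posterior $\pi$ is proper and $\{f\le100d\}$ lies in the ball. For $Y\sim\pi$ and a minimizer $\bar x$, integration by parts gives
$$\mathbb E[f(Y)-f(\bar x)]\le\mathbb E\langle\nabla f(Y),Y-\bar x\rangle=d.$$
Hence $|Y|\le30\sqrt d$ with conditional probability at least $0.99$.

Put $v=A^{-1}v_1$. Another integration by parts gives $\mathbb E\langle\nabla f(Y),v\rangle^2=\mathbb E\,v^\top\nabla^2f(Y)v\le v^\top Av\le Cd$. With conditional probability at least $0.98$, therefore,
$$\langle Y,v_1\rangle=\langle A^{-1}b,v_1\rangle+\langle\nabla f(Y)+h(Y),v\rangle\ge c\rho d-C\sqrt d-C\rho^2\log(1/\rho)\,d.$$
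For small $\rho$, the last term is absorbed by the first. Couple the output maximally with $Y$ and apply Lemma 4.1. This gives $\rho^2d\le C(1+S/d)$, which is the claim. ∎

### 4.2 THE UPPER BOUNDS

**Lemma 4.3.** Let $r\ge6$.

1. If $|\zeta|\le r/8$, then $\phi_\zeta$ is a probability density. If also $|\zeta'|\le r/8$, then $\mathrm{TV}(P_\zeta,P_{\zeta'})\le2|\zeta-\zeta'|$.
2. Fix $\Delta\in\mathbb R^d$ with $1024|\Delta|^2\le r$. Let $U$ be standard Gaussian, $\zeta=U^\top\Delta$ and $\alpha\sim P_\zeta$. Then $\mathbb P(|\zeta|>r/16)\le e^{-r/2}$, and the law of $U\alpha$ is within $2e^{-r/5}$ of $N(\Delta,I)$ in total variation.

*Proof.* Let $\nu=(r-3)/2$. The expectation in (2.1) equals $J(|\zeta-\langle\zeta,\alpha\rangle\alpha|)$, where $J(s)$ is $s^{-\nu}J_\nu(s)$ normalized by $J(0)=1$, and $J_\nu$ is the Bessel function. Its positive zeros $j_1<j_2<\cdots$ satisfy (Watson, 1944, Chapter XV)
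$$J(s)=\prod_l\Big(1-\frac{s^2}{j_l^2}\Big),\qquad j_1>\nu,\qquad \sum_lj_l^{-2}=\frac1{4(\nu+1)}.$$
For $0\le s\le r/8\le\nu/2$, it follows that $J(s)>0$ and
$$|J'(s)/J(s)|\le\tfrac83\,s\sum_lj_l^{-2}\le1.$$
Hence $\phi_\zeta$ is positive on this range, and $\log\phi_\zeta(\alpha)$ is 2-Lipschitz in $\zeta$.

For the rest of the proof, let $(\alpha,\beta)$ be a uniformly random orthonormal pair. Then
$$\phi_\zeta(\alpha)=\mathbb E_\beta\exp\big(\langle\zeta,\alpha\rangle+\mathrm i\langle\zeta,\beta\rangle\big).$$
The law of $\alpha+\mathrm i\beta$ is invariant under multiplication by unit complex numbers. The mean value property of the exponential therefore gives $\mathbb E_\alpha\phi_\zeta(\alpha)=1$. Together with the Lipschitz bound, this proves part 1.

For part 2, take the pair independent of $U$. Then $U\alpha$ and $U\beta$ are independent standard Gaussian vectors. For any measurable $h:\mathbb R^d\to[0,1]$,
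$$\mathbb E\big[\phi_{U^\top\Delta}(\alpha)h(U\alpha)\big]=\mathbb E\big[e^{\langle\Delta,U\alpha\rangle}h(U\alpha)\big]\,e^{-|\Delta|^2/2}=\int h\,dN(\Delta,I).$$
The actual procedure replaces the weight $\phi_\zeta$ by 1 only when $|\zeta|>r/8$. Since $\zeta\sim N(0,|\Delta|^2I_r)$, Gaussian concentration gives $\mathbb P(|\zeta|>r/16)\le e^{-r/2}$. Also $|\phi_\zeta(\alpha)|\le e^{\langle\Delta,U\alpha\rangle}$. By Cauchy–Schwarz, the replacement changes the expectation by at most
$$(1+e^{|\Delta|^2})e^{-r/4}\le2e^{-r/5}.\qquad∎$$

**Proof of Theorem 3.7.** We first work in exact arithmetic.

*The series.* On the complex disc $|t|\le\frac12$, the expression under the root in (2.2) has real part at least $\frac23-\frac14$ and modulus at most $\frac94$. Hence $\psi$ is analytic there, with real coefficients, and Cauchy's estimate gives $|\psi_j|\le\frac32\cdot2^j$.

*An ideal recursion.* Let $w_0,\dots,w_{L-1}$ be fresh standard Gaussian vectors. Set $\bar u_L=0$ and
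$$\bar u_l=\sum_{j<k}Q^j(g+\psi_{lk+j}z)+Q^k\bar u_{l+1}+s_lw_l.$$
Unrolling gives
$$\bar u_0=\sum_{j<Lk}Q^j(g+\psi_jz)+\sum_{l<L}s_lQ^{lk}w_l.$$
If the first sum is extended over all $j\ge0$, the result is Gaussian with mean $(I-Q)^{-1}g$ and covariance
$$\psi(Q)^2+\sum_{l<L}s_l^2Q^{2lk}=(I-Q)^{-1}.$$
This is exactly the target. The omitted tail has norm at most $2^{-L}(3|z|+2D)$ and is independent of $w_0$. Comparing Gaussians with covariance $s_0^2I$ shows that $\bar u_0$ is within $\sqrt L\,2^{-L}(3\sqrt d+2D)$ of the target in total variation.

*The actual recursion.* Put $D_1=D+\sqrt d+\sqrt{2L}$. Except with probability $(L+1)e^{-L}$, the vectors $z,w_0,\dots,w_{L-1}$ all have norm at most $D_1$. On this event,
$$2^{-lk}|\bar u_l|\le6D_1+\tfrac12\,2^{-(l+1)k}|\bar u_{l+1}|.$$
Hence $|\bar u_l|\le12\cdot2^{lk}D_1$ and $|Q^k\bar u_{l+1}|/s_l\le R$ for every $l$.

At level $l$ of Algorithm 1, symmetry of $Q$ gives $\zeta=U_l^\top\Delta$ with $\Delta=Q^ku_{l+1}/s_l$. The matrix $U_l$ is independent of $z$ and of the earlier levels. If $|\Delta|\le R$, Lemma 4.3 shows that $s_lU_l\alpha$ is conditionally within $2e^{-r/5}$ of $N(Q^ku_{l+1},s_l^2I)$. Coupling the two recursions level by level bounds the total error by
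$$2Le^{-r/5}+(L+1)e^{-L}+\sqrt L\,2^{-L}(3\sqrt d+2D)\le\epsilon/2.$$

*Memory and precision.* The algorithm stores $O(dLr)$ numbers, which is the claimed amount. Let $\Lambda=\Gamma nd/\epsilon$. Apply $W$ through the series
$$W=M^{-1/2}\sum_{j\ge0}4^{-j}\binom{2j}j(I-A_B/M)^j,$$
using one sweep per term and treating all stored vectors together. Compute $\widetilde x=W^2b_B$ in the same way.

The iteration in this series is a contraction, and only $O(k)$ applications of $W$ and $A$ are composed. For any fixed $C_1$, therefore, $O((M/\mu)\log\Lambda)$ sweeps and words of $O(\log\Lambda)$ bits give all results of the first loop to accuracy $\Lambda^{-C_1}$. This can fail only on a Gaussian tail event of probability at most $\Lambda^{-C_1}$.

Now couple the rounded and exact runs. Since $2^{Lk}\le\Lambda^C$, as long as their earlier choices of $\alpha$ agree, their vectors $\zeta$ differ by at most $\Lambda^{C-C_1}$. By Lemma 4.3(2), both lie in the ball of radius $r/8$ except with probability $e^{-r/2}$. By Lemma 4.3(1), the next choices of $\alpha$ can then be made equal except with probability $2\Lambda^{C-C_1}$.

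Finally, add $N(0,\sigma^2I)$ noise to the rounded output, with $\sigma=\Lambda^{-C_2}$. For large $C_2$, this convolution moves $\pi$ by at most $\epsilon/8$ in total variation. Taking $C_1$ much larger than $C_2$ makes the rounding error negligible compared with $\sigma$. The total error is at most $\epsilon$. ∎

**Proof of Corollary 3.8.** *Case 1.* Take $B=\lfloor n/\log^2(n/\epsilon)\rfloor$. By the singular value bound and Gaussian concentration, the following hold together with probability at least $0.99$:

- Both $A$ and $A_B$ are within $C\sqrt{d/B}$ of $\Sigma$ in operator norm.
- Both $x^*$ and $\widetilde x$ are within $C\sqrt{nd/B}$ of $\sqrt n\,\theta^*$.
- All data entries are polynomially bounded in $n$.

Assumption 3.6 then holds with $M/\mu=O(1)$, $\rho=C\sqrt{d/B}$ and $D=C\sqrt{nd/B}$. Theorem 3.7 gives the memory bound. The sweeps make $O(B\log(n/\epsilon))=O(n/\log n)$ reads.

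*Case 2.* Take $W=I$, so that $Q=I-A$ and we may use $\rho=C\sqrt{d/n}$. We build the anchor during the first pass. Set $i_0=8d$, $m_0=0$ and
$$\theta_i=\frac{m_i}{i+i_0},\qquad m_i=m_{i-1}+y_ia_i-(a_ia_i^\top-I)\theta_{i-1}.$$
Round each $m_i$ with an error of norm at most $1/n$. Then
$$m_i=i\theta^*+\sum_{l\le i}\xi_la_l-\mathcal M_i+\delta_i,\qquad \mathcal M_i=\sum_{l\le i}(a_la_l^\top-I)(\theta_{l-1}-\theta^*),$$
where $|\delta_i|\le1$. The two sums are orthogonal martingales. With $\varepsilon_i=\mathbb E|\theta_i-\theta^*|^2$, we obtain
$$(i+i_0)^2\varepsilon_i\le2(i_0+1)^2+2id+2(d+1)\sum_{l<i}\varepsilon_l.$$
Induction gives $\varepsilon_i\le4i_0/(i+i_0)$, and hence $\mathbb E|\mathcal M_n|^2\le Cd^2\log n$.

Put $\widetilde x=m_n/\sqrt n$. Since $x^*=\sqrt n\,\theta^*+A^{-1}n^{-1/2}\sum_i\xi_ia_i$, with probability at least $0.99$ the data entries are polynomially bounded, $\|Q\|\le\rho$, and
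$$|g|=|A(x^*-\widetilde x)|\le C\rho\sqrt{d\log n}.$$

The anchor is known only after the first pass. The remaining passes give $g,\dots,Q^{k-2}g$, but not $Q^{k-1}g$. If we also store $b$ and $Q^{k-1}U_l$, the sketch of the missing term is available:
$$U_l^\top Q^{k-1}g=(Q^{k-1}U_l)^\top(b-\widetilde x)+(Q^kU_l)^\top\widetilde x.$$
We therefore drop $Q^{k-1}g$ from the explicit sum in the second loop, and use
$$\Delta=(Q^ku_{l+1}+Q^{k-1}g)/s_l.$$
The ideal recursion is unchanged, and $R$ increases by at most $C\rho^k\sqrt{Ld\log n}$. The proof of Theorem 3.7 now gives the claim. ∎

## 5 CONCLUSIONS

For Bayesian linear regression, each additional pass lowers the memory needed for a posterior sample by a factor of about $n/d$, until linear memory is reached. A single pass with linear memory is possible only when $n$ is at least about $d^2$. Sampling admits this gradual trade-off because sketching error can serve as part of the posterior's own randomness, which is not an option when computing the posterior mean.

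Our upper bound is for quadratic potentials, and our logistic lower bound is for one pass. The full trade-off for generalized linear models remains open, as does the case where the data are reshuffled between passes.
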